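\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\x}{{\bf x}}
\newcommand{\g}{{\bf g}}
\newcommand{\al}{{\boldsymbol\alpha}}
\newcommand{\be}{{\boldsymbol\beta}}
\newcommand{\ga}{{\boldsymbol\gamma}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Carleman-Fourier Linearization: A Short Proof]
{Carleman-Fourier Linearization: A Short Proof of the Explicit Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the error bound of Chen, Motee and Sun for finite sections of the Carleman-Fourier linearization. As in their theorem, the periodic vector field has nonnegative frequencies and geometrically bounded Fourier coefficients, the initial state has sufficiently large imaginary parts, and time is restricted to an explicit interval. The solution of a finite section, extended by zeros, solves the infinite linear system exactly. One application of Gronwall's inequality to a weighted maximum of the errors then gives the theorem, including its constant and its factor $N^{-3/2}$. When the constant Fourier coefficient has uniformly positive imaginary parts and the exponential of the initial state is small, the same maximum is nonincreasing. This gives their bound on the entire time range.
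\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization replaces a nonlinear differential equation by an infinite linear system for the monomials of its state. Only a finite section of that system can be used in a computation, so one needs to know how the error depends on the order of the section. For periodic vector fields, Chen, Motee and Sun \cite{CMS} used complex exponentials in place of monomials and proved explicit, exponentially small error bounds. The purpose of this paper is to simplify the proofs of those bounds.

Consider the complex dynamical system
\begin{equation}\label{system}
\dot\x(t)=\g(t,\x)=\sum_{\ga\in\Z_+^d}\g_\ga(t)\,e^{i\ga\x},\qquad \x(0)=\x_0=[x_{0,1},\dots,x_{0,d}]^T\in\C^d .
\end{equation}
Here $\Z_+^d$ is the set of $d$-tuples of nonnegative integers, $\ga\x=\sum_j\gamma_jx_j$ and $|\ga|=\sum_j|\gamma_j|$. The coefficients $\g_\ga=[g_{1,\ga},\dots,g_{d,\ga}]^T$ are measurable in $t$. Solutions are locally absolutely continuous, and differential equations are understood almost everywhere.

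\begin{assumption}\label{assump}
For some $D_0,R>0$,
\[
\sum_{|\ga|=k}\|\g_\ga(t)\|_1\le D_0R^{-k}\qquad\text{for all } k\ge0 \text{ and } t\ge 0.
\]
\end{assumption}

This is the setting of \cite[Section 3]{CMS}. Throughout the paper we write
\[
e^{i\x}=[e^{ix_1},\dots,e^{ix_d}]^T,\qquad m_0=\|e^{i\x_0}\|_\infty,\qquad \theta=\frac{e-1}{2e-1}<\frac25 .
\]
The main theorem of that paper, \cite[Theorem 3.1]{CMS}, is restated below as Theorem \ref{main}. It says that if $m_0<R/e$, then the section of order $N$ approximates $e^{i\x(t)}$ with relative error at most
\[
C_0N^{-3/2}\big(e^{D_0t}(em_0/R)^\theta\big)^N
\]
for as long as the base of this power is at most one. The constant $C_0$ is explicit.

The proof in \cite[Section 6.1]{CMS} follows Amini, Zheng, Sun and Motee \cite{AZSM}. After a Gronwall estimate for the trajectory, it regards the discarded blocks as a forcing term and applies variation of constants to each retained block. This produces $N$ coupled integral inequalities. A lemma from \cite{AZSM} bounds their solutions by a factorial expression, and Stirling's formula converts that into $N^{-3/2}e^N$. Blockwise integral inequalities are also used for real systems in \cite{MS}, and the factorial bound reappears for equivariant systems in \cite{CSM}. Katz, Muraleedharan and Alase \cite{KMA} give Carleman-Fourier truncation bounds for use in quantum algorithms, both with and without dissipativity in a $p$-norm.

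Other methods are known for polynomial vector fields. Forets and Pouly \cite{FP} use nested integrals and generating functions, and Boreale and Collodi \cite{BC} use a Dyson--Duhamel expansion. One can also identify the truncated solution with a Taylor polynomial of the flow in the amplitude of the initial state, as in \cite[Lemma 23]{DPVW}, and then estimate the remainder.

\medskip
\noindent{\bf Main contributions.}
\begin{itemize}
\item[(i)] We prove Theorem \ref{main} from a single scalar integral inequality. The point is to include the first \emph{discarded} block in a weighted maximum of the errors. That block controls all later ones, so the inequality closes without a forcing term. The proof needs no variation of constants, induction over blocks, Stirling's formula or series expansion of the flow. It quotes only the Picard--Lindel\"of theorem and Gronwall's inequality.
\item[(ii)] The estimate we obtain, Theorem \ref{radius}, is stronger. Under the hypotheses of Theorem \ref{main}, its convergence ratio is at most $2/e$ times the ratio above. It also gives exponential convergence on some time interval whenever $m_0<R$.
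\item[(iii)] The same weighted maximum proves the bound on the entire time range in \cite[Theorem 3.3]{CMS}, under the positivity and smallness conditions assumed there; see Theorem \ref{entire}. The error bounds for several fundamental frequencies follow by the change of variables in \cite{CMS}.
\end{itemize}

The individual devices are familiar. Geometric weights go back to Cauchy's method of majorants, and they amount to the rescaling of the state used in quantum algorithms \cite{Liu,Costa}. Extension by zeros expresses the same triangular structure that underlies \cite[Lemma 23]{DPVW}. We pass from absolute to relative error through a bound on $\dot\x$, as in \cite{CMS}. The proof of Theorem \ref{entire} uses the standard logarithmic norm argument for the maximum norm, and a bound of the same shape for polynomial maps in discrete time is due to Wu and Li \cite[Theorem 2.1]{WL}. Our contribution is the short argument that combines these devices and recovers the theorems of \cite{CMS} with their constants.

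\medskip
\noindent{\bf Organization.} Section \ref{sec:results} recalls the linearization and states the error bounds. Section \ref{sec:multiple} treats several fundamental frequencies. The proofs are in Section \ref{sec:proofs}.

\section{Carleman-Fourier Linearization and Convergence of Its Finite Sections}\label{sec:results}

In this section we consider the system \eqref{system} under Assumption \ref{assump}. Its Fourier series converges absolutely where $\|e^{i\x}\|_\infty<R$.

\subsection{The linearization and its finite sections}

Along a solution in this region, the chain rule shows that the functions $w_\al=e^{i\al\x}$ satisfy
\begin{equation}\label{lift}
\dot w_\al=i\sum_{\ga\in\Z_+^d}\big(\al^T\g_\ga(t)\big)\,w_{\al+\ga},\qquad \al\in\Z_+^d\setminus\{{\bf 0}\}.
\end{equation}
This is the \emph{Carleman-Fourier linearization} \cite[(3.2)]{CMS}. Its \emph{finite section} of order $N\ge1$ is the finite linear system
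\begin{equation}\label{section}
\dot v_\al=i\sum_{|\ga|\le N-|\al|}\big(\al^T\g_\ga(t)\big)\,v_{\al+\ga},\qquad v_\al(0)=e^{i\al\x_0},\qquad 1\le|\al|\le N,
\end{equation}
which is written in block form in \cite[(3.10)]{CMS}. With ${\bf e}_1,\dots,{\bf e}_d$ denoting the standard basis, the first block consists of the functions $v_{j,N}:=v_{{\bf e}_j}$, $1\le j\le d$.

\subsection{Exponential convergence in a time range}

The following is the theorem to be proved.

\begin{theorem}[{\cite[Theorem 3.1]{CMS}}]\label{main}
Suppose that \eqref{system} satisfies Assumption \ref{assump} and that $m_0<R/e$. Set
\[
T_{CF}^*=\frac{\theta}{D_0}\ln\frac{R}{em_0}
\]
and
\[
C_0=\frac{1}{\sqrt{2\pi}(e-1)}\exp\Big(\frac{3e-1}{2e-1}\Big(\max_{1\le j\le d}\Im x_{0,j}+\ln R\Big)-\frac{e}{2e-1}\Big).
\]
Then for all $N\ge1$ and $0\le t\le T^*_{CF}$,
\begin{equation}\label{main.eq}
\max_{1\le j\le d}\big|v_{j,N}(t)e^{-ix_j(t)}-1\big|\le C_0N^{-3/2}e^{D_0tN}\Big(\frac{em_0}{R}\Big)^{\theta N}.
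\end{equation}
\end{theorem}

We deduce it in Section \ref{pf:main} from the case $r=R/2$ of the next estimate, which is proved in Section \ref{pf:radius}.

\begin{theorem}\label{radius}
Suppose that \eqref{system} satisfies Assumption \ref{assump}. Let $m_0<r<R$ and $\kappa=D_0R/(R-r)$. If $t\ge0$ and $m_0e^{\kappa t}\le r$, then the solution $\x$ exists on $[0,t]$, and for all $N\ge1$,
\begin{equation}\label{radius.eq}
\max_{1\le j\le d}\big|v_{j,N}(t)e^{-ix_j(t)}-1\big|\le\frac{e^{2\kappa t}}{N+1}\Big(\frac{m_0e^{\kappa t}}{r}\Big)^N .
\end{equation}
\end{theorem}

\subsection{Exponential convergence in the entire time range}

When the constant Fourier coefficient damps the exponentials $e^{ix_j}$, the absolute error can be bounded uniformly in time.

\begin{theorem}\label{entire}
Suppose that \eqref{system} satisfies Assumption \ref{assump}, that $\Im g_{j,{\bf 0}}(t)\ge\mu_0>0$ for all $1\le j\le d$ and $t\ge0$, and that
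\[
m_0<r:=\frac{\mu_0R}{D_0+\mu_0}.
\]
Then $\x$ exists on $[0,\infty)$, and for all $N\ge1$ and $t\ge0$,
\begin{equation}\label{entire.eq}
\max_{1\le j\le d}\big|v_{j,N}(t)-e^{ix_j(t)}\big|\le m_0\Big(\frac{m_0}{r}\Big)^N.
\end{equation}
\end{theorem}

The proof is in Section \ref{pf:entire}. This theorem contains \cite[Theorem 3.3]{CMS}, where the hypothesis is $\|e^{i\x_0}\|_2<r$ and the bound is $(D_0R/\mu_0)(\|e^{i\x_0}\|_2/r)^N$. Indeed, $m_0\le\|e^{i\x_0}\|_2$, and Assumption \ref{assump} with $k=0$ gives $\mu_0\le D_0$, so that
\begin{equation}\label{prefactor}
m_0<r\le\mu_0R/D_0\le D_0R/\mu_0 .
\end{equation}

\section{Systems with Multiple Fundamental Frequencies}\label{sec:multiple}

In this section we recall the reduction of \cite[Section 4]{CMS}. Let $\omega_1,\dots,\omega_L$ be nonzero complex numbers, and consider
\begin{equation}\label{multi}
\dot\x=\sum_{\al_1,\dots,\al_L\in\Z^d}\g_{\al_1,\dots,\al_L}(t)\,e^{i\sum_l\omega_l\al_l\x},\qquad\x(0)=\x_0,
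\end{equation}
where, for some $D_1,R>0$ and all $k\ge0$ and $t\ge 0$,
\begin{equation}\label{multi.decay}
2\Big(\sum_{l=1}^L|\omega_l|\Big)\sum_{|\al_1|+\dots+|\al_L|=k}\|\g_{\al_1,\dots,\al_L}(t)\|_1\le D_1R^{-k}.
\end{equation}
Put $\tilde\x=[\omega_1\x^T,\dots,\omega_L\x^T,-\omega_1\x^T,\dots,-\omega_L\x^T]^T$. Each exponential in \eqref{multi} equals $e^{i\ga\tilde\x}$, where $\ga\in\Z_+^{2dL}$ lists the positive parts of $\al_1,\dots,\al_L$ and then their negative parts. Since $|\ga|=\sum_l|\al_l|$, the vector $\tilde\x$ solves a system of the form \eqref{system} that satisfies Assumption \ref{assump} with $D_0=D_1$. Conversely, the vector field of that system takes values in the range of the injective linear map $\x\mapsto\tilde\x$, so its solution starting from $\tilde\x(0)$ comes from a solution of \eqref{multi}. Let $\tilde v_{p,N}$, $1\le p\le 2dL$, form the first block of its finite section.

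\begin{corollary}\label{multi.cor}
Suppose that \eqref{multi.decay} holds and that $y:=\max_{l,j}|\Im(\omega_lx_{0,j})|<\ln R-1$. Set
\[
\tilde T_{CF}=\frac{\theta(\ln R-1-y)}{D_1},\qquad
C_1=\frac{\exp\big((2-\theta)\ln R+\theta y-(1-\theta)\big)}{\sqrt{2\pi}(e-1)} .
\]
Then for all $N\ge1$ and $0\le t\le\tilde T_{CF}$,
\[
\max_{1\le p\le 2dL}\big|\tilde v_{p,N}(t)e^{-i\tilde x_p(t)}-1\big|\le C_1N^{-3/2}e^{D_1(t-\tilde T_{CF})N}.
\]
\end{corollary}

This is the error estimate of \cite[Theorem 4.1]{CMS}, with the same constant.\footnote{In the further inequality $C_1\le R^2/(2\pi e(e-1))$ printed there, $2\pi$ should read $\sqrt{2\pi}$, as one sees by letting $y$ increase to $\ln R-1$.} See Section \ref{pf:main} for the proof.

If only indices $\al_l\in\Z_+^d$ occur in \eqref{multi}, the shorter vector $[\omega_1\x^T,\dots,\omega_L\x^T]^T$ already solves a system of the form \eqref{system}, with $D_0=D_1/2$. Theorem \ref{entire} for that system, together with $m_0\le\mu_0R/D_0$ from \eqref{prefactor}, gives \cite[Theorem 4.3]{CMS} under the positivity and smallness conditions stated there.

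\section{Proofs}\label{sec:proofs}

Fix $N\ge1$, $1\le j\le d$ and $0<r<R$. Extend the solution of \eqref{section} by setting $v_\al=0$ for $|\al|>N$, and define
\[
u_\al=w_\al-v_\al,\qquad
E(t)=\max\big\{r^{-|\al|}|u_\al(t)|:\ \al\in\Z_+^d,\ \alpha_j\ge1,\ |\al|\le N+1\big\}.
\]
Since $u_\al(0)=0$ for $|\al|\le N$ and $u_\al=w_\al$ for $|\al|>N$, we have
\begin{equation}\label{E0}
rE(0)=|e^{ix_{0,j}}|\,(m_0/r)^N .
\end{equation}

\begin{lemma}\label{lem}
On any time interval where $\|e^{i\x}\|_\infty\le r$, the family $(u_\al)$ solves \eqref{lift}, and $|u_\al|\le r^{|\al|}E$ for every $\al\in\Z_+^d$ with $\alpha_j\ge1$.
\end{lemma}

\begin{proof}
The extended family $(v_\al)$ solves \eqref{lift}: for $|\al|\le N$ the equation is \eqref{section}, and for $|\al|>N$ both sides vanish. Hence $(u_\al)$ solves it too.

The bound holds by definition when $|\al|\le N+1$. Otherwise write $\al=\be+\ga$ with $\be,\ga\in\Z_+^d$, $\beta_j\ge1$ and $|\be|=N+1$. Then $|u_\al|=|u_\be|\,|w_\ga|\le r^{|\be|}E\,r^{|\ga|}$.
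\end{proof}

\subsection{Proof of Theorem \ref{radius}}\label{pf:radius}

By Assumption \ref{assump}, at all times
\begin{equation}\label{kappa}
\sum_{\ga\in\Z_+^d}\|\g_\ga\|_1\,r^{|\ga|}\le D_0\sum_{k\ge0}(r/R)^k=\kappa .
\end{equation}
On the ball $\|\x-\x_0\|_\infty\le\kappa t$ we have $\|e^{i\x}\|_\infty\le m_0e^{\kappa t}\le r<R$. There $\g$ is bounded by $\kappa$ and is Lipschitz in $\x$, uniformly in time. By the Picard--Lindel\"of theorem, the solution exists on $[0,t]$ and stays in this ball.

Thus Lemma \ref{lem} applies on $[0,t]$. Combined with \eqref{kappa}, it gives, whenever $\alpha_j\ge1$,
\[
|\dot u_\al|\le|\al|\sum_{\ga}\|\g_\ga\|_1|u_{\al+\ga}|\le|\al|\,\kappa\, r^{|\al|}E .
\]
Integrating, we obtain
\begin{equation}\label{key}
r^{-|\al|}|u_\al(s)|\le r^{-|\al|}|u_\al(0)|+|\al|\,\kappa\int_0^sE(\tau)\,d\tau,\qquad 0\le s\le t .
\end{equation}
Taking the maximum over these $\al$ with $|\al|\le N+1$ yields $E(s)\le E(0)+(N+1)\kappa\int_0^sE$. By Gronwall's inequality,
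\[
E(s)\le E(0)\,e^{(N+1)\kappa s}.
\]
Insert this into \eqref{key} with $\al={\bf e}_j$, for which $u_\al(0)=0$. By \eqref{E0},
\[
\big|e^{ix_j(t)}-v_{j,N}(t)\big|\le r\kappa\int_0^tE(\tau)\,d\tau\le|e^{ix_{0,j}}|\Big(\frac{m_0}{r}\Big)^N\frac{e^{(N+1)\kappa t}}{N+1}.
\]
Dividing by $|e^{ix_j(t)}|\ge|e^{ix_{0,j}}|e^{-\kappa t}$ proves \eqref{radius.eq}.\qed

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{multi.cor}}\label{pf:main}

It remains to compare constants.

\begin{proof}[Proof of Theorem \ref{main}]
Take $r=R/2$, so that $\kappa=2D_0$, and put $\lambda=\ln(R/(em_0))>0$. For $0\le t\le T_{CF}^*$ we have $D_0t\le\theta\lambda\le(1-\theta)\lambda$, and hence
\[
\frac{m_0e^{\kappa t}}{r}=\frac2e\,e^{2D_0t-\lambda}\le\frac2e\,e^{D_0t-\theta\lambda}<1 .
\]
The sequence $N(2/e)^N$ has successive ratios $2(N+1)/(eN)$, so it is largest at $N=3$, where it equals $24/e^3<6/5$. Since $N+1\ge2\sqrt N$, it follows that $(2/e)^N/(N+1)\le\frac35N^{-3/2}$. Theorem \ref{radius} therefore gives
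\begin{equation}\label{better}
\max_{1\le j\le d}\big|v_{j,N}(t)e^{-ix_j(t)}-1\big|\le\tfrac35\,e^{4\theta\lambda}\,N^{-3/2}e^{(D_0t-\theta\lambda)N}.
\end{equation}
This is \eqref{main.eq} with $\frac35e^{4\theta\lambda}$ in place of $C_0$. The two fractions in the exponent of $C_0$ are $2-\theta$ and $1-\theta$, and $\max_j\Im x_{0,j}+\ln R\ge\ln(R/m_0)=\lambda+1$. Consequently
\begin{equation}\label{constant}
C_0\ge\frac{e}{\sqrt{2\pi}(e-1)}\,e^{(2-\theta)\lambda}\ge\tfrac35\,e^{4\theta\lambda},
\end{equation}
because $e/(\sqrt{2\pi}(e-1))=0.631\ldots$ and $\theta<2/5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{multi.cor}]
Apply \eqref{better} to $\tilde\x$, for which $D_0=D_1$, $m_0=e^y$ and $\lambda=\ln R-1-y$. Since $y\ge0$ and $\ln R\ge\lambda+1$, inequality \eqref{constant} also holds with $C_1$ in place of $C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{entire}}\label{pf:entire}

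For $r=\mu_0R/(D_0+\mu_0)$, Assumption \ref{assump} gives
\begin{equation}\label{mu}
\sum_{\ga\ne{\bf 0}}\|\g_\ga\|_1\,r^{|\ga|}\le\frac{D_0r}{R-r}=\mu_0 .
\end{equation}
Hence, as long as $\|e^{i\x}\|_\infty\le r$, every component of $\dot\x$ has nonnegative imaginary part and modulus at most $D_0+\mu_0$. So $\|e^{i\x}\|_\infty$ never exceeds $m_0<r$, the solution exists on $[0,\infty)$, and Lemma \ref{lem} applies there. Separating the term $\ga={\bf 0}$ in \eqref{lift} and using \eqref{mu}, we get, whenever $\alpha_j\ge1$,
\begin{equation}\label{dissipate}
\frac12\frac{d}{dt}|u_\al|^2=\Re\big(\overline{u_\al}\,\dot u_\al\big)\le|\al|\,\mu_0\,|u_\al|\,\big(r^{|\al|}E-|u_\al|\big).
\end{equation}

The function $E^2$ is the maximum of finitely many locally absolutely continuous functions $r^{-2|\al|}|u_\al|^2$, so it is locally absolutely continuous. At almost every $t>0$, all these functions and $E^2$ are differentiable and \eqref{dissipate} holds. At such a time choose $\al$ attaining the maximum. The nonnegative function $E^2-r^{-2|\al|}|u_\al|^2$ vanishes at $t$, so its derivative there is zero. The right side of \eqref{dissipate} also vanishes at $t$. Thus $(E^2)'\le0$ almost everywhere, and $E$ is nonincreasing. By \eqref{E0},
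\[
\big|e^{ix_j(t)}-v_{j,N}(t)\big|\le rE(t)\le rE(0)\le m_0(m_0/r)^N,
\]
which is \eqref{entire.eq}.\qed

\section{Conclusion}

For the system \eqref{system} under Assumption \ref{assump}, the error of a finite section solves the Carleman-Fourier system itself, with initial data that vanish through degree $N$. While the trajectory satisfies $\|e^{i\x}\|_\infty\le r<R$, a weighted maximum over degrees at most $N+1$ controls this error. The maximum grows at most exponentially, and it does not grow under the hypotheses of Theorem \ref{entire}. These two facts give the Carleman-Fourier error bounds of \cite{CMS} in a time range and in the entire time range, respectively.

\begin{thebibliography}{99}

\bibitem{AZSM} A. Amini, C. Zheng, Q. Sun and N. Motee, Carleman linearization of nonlinear systems and its finite-section approximations, {\em Discrete and Continuous Dynamical Systems Series B}, 30(2), 2025, pp. 577--603.

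\bibitem{BC} M. Boreale and L. Collodi, New convergence results for Carleman linearization, 2026, {\em arXiv:2606.24473}.

\bibitem{CMS} P. Chen, N. Motee and Q. Sun, Carleman-Fourier linearization of complex dynamical systems: convergence and explicit error bounds, 2024, {\em arXiv:2411.11598}.

\bibitem{CSM} P. Chen, Q. Sun and N. Motee, Second-type Carleman linearization of equivariant dynamical systems with permutation symmetry, 2026, {\em arXiv:2612.15962}.

\bibitem{Costa} P. C. S. Costa, P. Schleich, M. E. S. Morales and D. W. Berry, Further improving quantum algorithms for nonlinear differential equations via higher-order methods and rescaling, 2023, {\em arXiv:2312.09518}.

\bibitem{DPVW} S. Das, M. Pandita, U. Varetto and J. B. Wang, Contour-integral quantum algorithm for nonlinear dynamics, 2026, {\em arXiv:2612.03850}.

\bibitem{FP} M. Forets and A. Pouly, Explicit error bounds for Carleman linearization, 2017, {\em arXiv:1711.02552}.

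\bibitem{KMA} J. Katz, G. Muraleedharan and A. Alase, Efficient quantum algorithm for solving differential equations with Fourier nonlinearity via Koopman linearization, 2025, {\em arXiv:2512.06488}.

\bibitem{Liu} J.-P. Liu, H. {\O}. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs, Efficient quantum algorithm for dissipative nonlinear differential equations, {\em Proceedings of the National Academy of Sciences}, 118(35), 2021, article no. e2026805118.

\bibitem{MS} N. Motee and Q. Sun, Carleman-Fourier linearization of nonlinear real dynamical systems with quasi-periodic fields, 2025, {\em arXiv:2503.01498}.

\bibitem{WL} H.-C. Wu and X. Li, Sparse Carleman embeddings for nonlinear discrete dynamical systems, 2026, {\em arXiv:2610.35824}.

\end{thebibliography}
\end{document}
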